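\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FSR}{\mathrm{FSR}}
\newcommand{\ETS}{\mathrm{ETS}}

\title{A Counting Proof of FSR Control in Selective Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that may abstain is useful only if the labels it does report can be
trusted. The main theorem of Zhao and Su (2023) states that their data-driven
procedure keeps the false selection rate (FSR) at or below a chosen level, in
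finite samples, when calibration and test data are exchangeable. We prove this
theorem by one counting inequality followed by one average. The inequality holds
for every data set, and it is proved by taking the smallest of finitely many
thresholds. The argument needs no martingale, no $p$-values or $e$-values, and no
auxiliary leave-one-out procedure. It covers any number of classes and allows
tied scores.
\end{abstract}

\section{Introduction}

Black-box classifiers now inform medical and financial decisions, where a wrong
label is costly. Selective classification lets the model leave doubtful cases
undecided. Its reliability is measured by the false selection rate (FSR), the
expected proportion of wrong labels among those reported. This is the
classification analogue of the false discovery rate of \citet{bh}.

\citet{zs} rank the test samples by their largest class score and choose a cutoff
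with labeled calibration data. Their main result (Theorem 2, and Theorem 7 for $K$
classes) is that this procedure controls the FSR in finite samples under
exchangeability. Their proof uses a backward martingale and optional stopping.
That method goes back to \citet{sts}, and was applied to calibration samples by
\citet{wbc}, \citet{fasi} and \citet{mr}.

A second approach treats the procedure as the Benjamini--Hochberg (BH) procedure
on conformal $p$-values, and studies the dependence among those $p$-values. See
\citet{bates}, \citet{jc} and \citet{ada}, and more recently \citet{df}.
\citet{gazin} extend this approach to informative prediction sets, which include
selective classification.

The shortest earlier proofs that we know use the leave-one-out method of
\citet{bcs}, in the form developed for conformal $e$-values \citep{lr,bj}. They
construct a second threshold that is symmetric in the calibration samples and one
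test sample. They then show that it agrees with the actual threshold whenever
that test sample is falsely selected. These proofs and that of
\citet[Theorem 2.6 of the arXiv version]{jc} are the closest to ours.

We borrow from them the idea of pooling one test sample with the calibration set.
We also borrow the classical way of validating a single rank test, which is to
bound deterministically the number of points that would be flagged in the role of
the test point \citep{vgs,harrison,jack}. Our observation is that such a count
applies directly to the whole selection procedure, random denominator included.
Nothing then has to be symmetrized or compared with the actual procedure.

Section \ref{sec:form} fixes the notation, and Section \ref{sec:oracle} recalls
the oracle rule behind the procedure. Section \ref{sec:data} states the main
theorem and the counting lemma. Section \ref{sec:example} works through a small
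example, and Section \ref{sec:disc} discusses the scope of the argument. Appendix
\ref{app:conn} compares it with the earlier proofs, and Appendix \ref{app:proofs}
contains all proofs.

\section{Problem Formulation}\label{sec:form}

Sample $i$ has features $X_i$ and a class $Y_i\in\{1,\dots,K\}$. The calibration
set is $D^{cal}=\{1,\dots,n\}$ and the test set is $D^{test}=\{n+1,\dots,n+m\}$,
with $m\ge1$. The test labels are not observed. A model fitted on separate
training data supplies real-valued scores $\hat S^1(x),\dots,\hat S^K(x)$. The
model and the sizes $n,m$ are regarded as fixed; if they are random, all
assumptions and expectations are understood given them. Put
\[
 \hat S_i=\max_k \hat S^k(X_i),\qquad Y_i'=\arg\max_k \hat S^k(X_i),
\]
taking the smallest $k$ if there are several maximizers. We call sample $i$
\emph{wrong} if $Y_i'\ne Y_i$.

A procedure either \emph{selects} a test sample $j$ and reports $Y_j'$, or
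reports the indecision $0$. Let $N$ be the number of selected samples. Then
\begin{equation}\label{eq:fsr}
 \FSR=\sum_{j\in D^{test}}\E(\phi_j),\qquad
 \phi_j=\frac{\I(j\text{ is wrong and selected})}{N\vee1}.
\end{equation}
A level $\alpha\in(0,1)$ is fixed throughout. This article contributes the
following.
\begin{itemize}
\item We prove a deterministic inequality for the procedure of \citet{zs}
(Lemma \ref{lem:count}).
\item By averaging it, we obtain their binary and $K$-class theorems together,
without their side conditions on the score distributions (Theorem
\ref{thm:main}). The proof uses no outside result. What we claim as new is this
proof, not the bound.
\end{itemize}

\section{Oracle procedure and its optimality}\label{sec:oracle}

This section explains why samples are ranked by their largest score. It is not
needed for the main theorem.

Suppose the test pairs are i.i.d.\ and $S^k(x)=\mathbb P(Y=k\mid X=x)$ is known.
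Write $S=\max_kS^k(X)$. A rule $\delta$ maps the test features to decisions
$\delta_j\in\{0,1,\dots,K\}$. Let $M_\delta$ be its expected number of nonzero
decisions and $\ETS_\delta$ its expected number of correct ones. The marginal
constraint $\mathrm{mFSR}\le\alpha$ means that $(1-\alpha)M_\delta\le\ETS_\delta$.

\begin{proposition}\label{prop:oracle}
Let $S$ have a continuous distribution, and let $t\ge0$ satisfy
$\mathbb P(S\ge t)>0$ and $\E(1-S\mid S\ge t)=\alpha$. Let $\delta_{OR}$ report a
most probable class when $S\ge t$, and $0$ otherwise. Then
$\ETS_\delta\le\ETS_{\delta_{OR}}$ for every rule $\delta$ with
$\mathrm{mFSR}\le\alpha$.
\end{proposition}

This is the content of Theorems 1 and 6 of \citet{zs}, with the inequality in the
direction that their proofs establish. Our proof only condenses their
Neyman--Pearson argument.

\section{The data-driven procedure and its FSR control}\label{sec:data}

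\subsection{Data-driven procedure}

From now on the fitted scores are arbitrary, and we make a single assumption.

\begin{assumption}\label{ass:exch}
The joint law of $(X_1,Y_1),\dots,(X_{n+m},Y_{n+m})$ is invariant under
permutations of the indices.
\end{assumption}

For a threshold $t$, define the counts
\[
 V^{cal}(t)=\#\{i\in D^{cal}: i\text{ is wrong},\ \hat S_i\ge t\},\qquad
 R^{test}(t)=\#\{j\in D^{test}:\hat S_j\ge t\}.
\]
The estimated error proportion and the R-values of \citet{zs} are
\begin{equation}\label{eq:Q}
 \hat Q(t)=\frac{m}{n+1}\cdot\frac{V^{cal}(t)+1}{R^{test}(t)\vee1},\qquad
 \hat R_j=\min_{t\le\hat S_j}\hat Q(t).
\end{equation}
The minimum is attained because $\hat Q$ takes finitely many values.

\begin{algorithm}[ht]
\caption{The selection procedure of \citet{zs}, for any $K$.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Evaluate $\hat S_i$ and $Y_i'$ on every calibration and test sample.
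\STATE Obtain $\hat R_j$ from \eqref{eq:Q} for each $j\in D^{test}$.
\STATE Report $Y_j'$ if $\hat R_j\le\alpha$, and report $0$ otherwise.
\end{algorithmic}
\end{algorithm}

Call $t$ \emph{admissible} if $\hat Q(t)\le\alpha$. Algorithm \ref{alg:main} then
says that
\begin{equation}\label{eq:rule}
 j\text{ is selected}\iff \hat S_j\ge t\ \text{ for some admissible }t.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:exch}, Algorithm \ref{alg:main} satisfies
$\FSR\le\alpha$, for all $n$, $m$ and $K$ and all score functions.
\end{theorem}

\begin{remark}
\citet{zs} describe this conclusion as control at $\alpha$ ``precisely''. They
first derive a bound $\gamma\alpha$, and then use side conditions on the
class-conditional score distributions to argue that $\gamma=1$. Neither $\gamma$
nor those conditions enter here.

Equality cannot hold in general, since a model that is never wrong has $\FSR=0$.
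The bound is nevertheless sharp. Take $m=1$, distinct scores, and a model that is
always wrong. The test sample is selected exactly when its rank from the top is
at most $\alpha(n+1)$, so $\FSR=\lfloor\alpha(n+1)\rfloor/(n+1)$.
\end{remark}

\subsection{Control of FSR by counting}

Fix a test sample $j$ and let $B=D^{cal}\cup\{j\}$. We let each of the $n+1$
members of $B$ take the place of $j$ in turn. For $i\in B$, \emph{run $i$} is
Algorithm \ref{alg:main} with calibration set $B\setminus\{i\}$ and test set
$(D^{test}\setminus\{j\})\cup\{i\}$. Let $N_i$ be the number of samples selected
in run $i$, and let
\[
 F=\{i\in B: i\text{ is wrong and is selected in run }i\}.
\]

\begin{lemma}\label{lem:count}
For every data set,
\[
 \sum_{i\in F}\frac1{N_i}\le\frac{\alpha(n+1)}m .
\]
\end{lemma}

The reason is that the lowest threshold used by any member of $F$ works for all
of them. Theorem \ref{thm:main} follows by taking expectations.

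\section{Numerical Illustration}\label{sec:example}

Take $n=4$, $m=2$ and $\alpha=2/5$, so that $t$ is admissible when
$V^{cal}(t)+1\le R^{test}(t)\vee1$. Let the test sample outside $B$ have score
$0.75$. The five members of $B$ and their runs are as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline
Score $\hat S_i$ & 0.95 & 0.90 & 0.80 & 0.70 & 0.60\\
Wrong & no & yes & yes & no & yes\\
Selected in run $i$ & yes & yes & yes & no & no\\
$N_i$ & 1 & 2 & 2 & 0 & 0\\
\hline
\end{tabular}
\end{center}
Here $F$ consists of the second and third samples, and $t=0.75$ is admissible in
both of their runs. Lemma \ref{lem:count} holds with equality:
$1/2+1/2=\alpha(n+1)/m$.

\section{Discussions}\label{sec:disc}

The proof shows what each part of the procedure is for. The $+1$ in \eqref{eq:Q}
counts the wrong sample that has been moved out of the calibration set. Selecting
everything above an admissible threshold gives the lower bound on $N_i$.
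Exchangeability is used once, to give the $n+1$ runs the same distribution.

The argument relies on all members of $F$ contributing equally to the counts, so
it does not carry over as it stands to sample-specific weights or real-valued
losses. \citet{zs} also propose two modified algorithms, one for unequal class
proportions and one that reweights the test set. We make no claim about those.

\appendix

\section{Connection with earlier proofs}\label{app:conn}

Nothing in this appendix is used in the proofs.

\paragraph{The martingale method.}
One builds a filtration that reveals the samples in order of score, and computes
its transition probabilities to show that $V^{test}(t)/(V^{cal}(t)+1)$ is a
supermartingale. Here $V^{test}$ is the test analogue of $V^{cal}$. One then
checks that the cutoff is a stopping time, applies optional stopping, and bounds
the mean of the initial ratio.

\paragraph{The $p$-value method.}
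One identifies Algorithm \ref{alg:main} with BH on the $p$-values
$(V^{cal}(\hat S_j)+1)/(n+1)$ and proves their validity. Their dependence is then
handled either through positive regression dependence \citep{by}, or by
constructing modified $p$-values, comparing two BH rejection sets, and
conditioning on the unordered scores in $B$.

\paragraph{The leave-one-out method.}
Specialized to Algorithm \ref{alg:main}, with the language of $e$-values removed,
the argument of \citet{lr} and \citet{bj} has four steps.
\begin{enumerate}
\item Write the procedure as thresholding at the least admissible score $\tau$,
and bound $\phi_j$ by a ratio with denominator $V^{cal}(\tau)+1$.
\item Define a second error estimate that uses the unobserved label $Y_j$, and
from it a second threshold $\tilde\tau_j$.
\item Prove that $\tilde\tau_j=\tau$ whenever $j$ is wrong and selected, and
rewrite the ratio in terms of $\tilde\tau_j$.
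\item Check that $\tilde\tau_j$ is symmetric in the members of $B$. Conclude that
the rewritten ratio is one of $n+1$ identically distributed ratios whose sum is at
most one.
\end{enumerate}
Our proof shares with this one the average over $B$, and the elementary fact that
exchanging two wrong samples above $t$ leaves the counts at $t$ unchanged. The
difference is that we average $\phi_j$ itself, so only the runs indexed by $F$
have to be examined, and only at one value of $t$. This removes the intermediate
ratio, the second estimate, the second threshold, the proof that the two
thresholds agree, and the symmetry check. Even $\tau$ is never defined.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Given the test features, a label reported for sample $j$ is correct with
probability at most $S_j=\max_kS^k(X_j)$. Together with the constraint
$M_\delta\le\ETS_\delta/(1-\alpha)$, this gives
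\[
 \Bigl(1-\frac t{1-\alpha}\Bigr)\ETS_\delta\le\ETS_\delta-tM_\delta
 \le\E\sum_j(S_j-t)\,\I(\delta_j\ne0)\le\E\sum_j(S_j-t)_+ .
\]
All three inequalities are equalities for $\delta_{OR}$. The factor on the left
is positive, since continuity gives $1-\alpha=\E(S\mid S\ge t)>t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We may assume that $F$ is not empty. By \eqref{eq:rule}, each $i\in F$ has a
threshold $t_i\le\hat S_i$ that is admissible in run $i$. Let
$t=\min_{i\in F}t_i$, and put
\[
 v=\#\{l\in B: l\text{ is wrong},\ \hat S_l\ge t\},\qquad
 r=1+\#\{l\in D^{test}\setminus\{j\}:\hat S_l\ge t\}.
\]
Every $i\in F$ is wrong and has $\hat S_i\ge t$. Hence $|F|\le v$, and every run
$i\in F$ has the same counts $V^{cal}(t)+1=v$ and $R^{test}(t)=r$. Since $t$ is
admissible in one of these runs, we have $v/r\le\alpha(n+1)/m$, and $t$ is
admissible in all of them. By \eqref{eq:rule}, $N_i\ge r$ for each $i\in F$.
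Therefore
\[
 \sum_{i\in F}\frac1{N_i}\le\frac vr\le\frac{\alpha(n+1)}m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $j\in D^{test}$. For each $i\in B$, exchanging the data of samples $i$ and
$j$ turns $\phi_j$ into $\I(i\in F)/(N_i\vee1)$. By Assumption \ref{ass:exch},
the exchange does not alter the expectation. Averaging over $i\in B$ and applying
Lemma \ref{lem:count} gives
\[
 \E(\phi_j)=\frac1{n+1}\,\E\sum_{i\in F}\frac1{N_i}\le\frac\alpha m .
\]
Summing over the $m$ test samples in \eqref{eq:fsr} yields $\FSR\le\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai and Jin(2026)]{bj}
Bai, T. and Jin, Y. (2026). Conformal selective prediction with general risk
control. arXiv:2603.24704.

\bibitem[Barber et~al.(2021)]{jack}
Barber, R.F., Cand\`es, E.J., Ramdas, A. and Tibshirani, R.J. (2021). Predictive
inference with the jackknife+. \emph{Ann. Statist.} \textbf{49} 486--507.

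\bibitem[Barber et~al.(2020)]{bcs}
Barber, R.F., Cand\`es, E.J. and Samworth, R.J. (2020). Robust inference with
knockoffs. \emph{Ann. Statist.} \textbf{48} 1409--1431.

\bibitem[Bates et~al.(2023)]{bates}
Bates, S., Cand\`es, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for
outliers with conformal p-values. \emph{Ann. Statist.} \textbf{51} 149--178.

\bibitem[Benjamini and Hochberg(1995)]{bh}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A
practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. Ser.
B} \textbf{57} 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{by}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate
in multiple testing under dependency. \emph{Ann. Statist.} \textbf{29}
1165--1188.

\bibitem[Deng and Fu(2026)]{df}
Deng, M. and Fu, Y. (2026). The randomized BH procedure: A generalized framework
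encompassing conformal and competition tests. arXiv:2607.07245.

\bibitem[Gazin et~al.(2024)]{gazin}
Gazin, U., Heller, R., Marandon, A. and Roquain, E. (2024). Selecting informative
conformal prediction sets with false coverage rate control. arXiv:2403.12295.

\bibitem[Harrison(2012)]{harrison}
Harrison, M.T. (2012). Conservative hypothesis tests and confidence intervals
using importance sampling. \emph{Biometrika} \textbf{99} 57--69.

\bibitem[Jin and Cand\`es(2023)]{jc}
Jin, Y. and Cand\`es, E.J. (2023). Selection by prediction with conformal
p-values. \emph{J. Mach. Learn. Res.} \textbf{24}(244) 1--41. arXiv:2210.01408.

\bibitem[Lee and Ren(2025)]{lr}
Lee, Y. and Ren, Z. (2025). Selection from hierarchical data with conformal
e-values. arXiv:2501.02514.

\bibitem[Marandon et~al.(2024)]{ada}
Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty
detection with false discovery rate guarantee. \emph{Ann. Statist.} \textbf{52}
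157--183.

\bibitem[Mary and Roquain(2022)]{mr}
Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing.
\emph{Electron. J. Stat.} \textbf{16} 4926--4981.

\bibitem[Rava et~al.(2021)]{fasi}
Rava, B., Sun, W., James, G.M. and Tong, X. (2021). A burden shared is a burden
halved: A fairness-adjusted approach to classification. arXiv:2110.05720.

\bibitem[Storey et~al.(2004)]{sts}
Storey, J.D., Taylor, J.E. and Siegmund, D. (2004). Strong control, conservative
point estimation and simultaneous conservative consistency of false discovery
rates: A unified approach. \emph{J. R. Stat. Soc. Ser. B} \textbf{66} 187--205.

\bibitem[Vovk et~al.(2005)]{vgs}
Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a
Random World}. New York: Springer.

\bibitem[Weinstein et~al.(2017)]{wbc}
Weinstein, A., Barber, R. and Cand\`es, E. (2017). A power and prediction
analysis for knockoffs with lasso statistics. arXiv:1712.06465.

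\bibitem[Zhao and Su(2023)]{zs}
Zhao, G. and Su, Z. (2023). Controlling FSR in selective classification.
arXiv:2311.03811. Theorem numbers refer to the paper of this title, not to its
later revision with Z.~Zhao and W.~Sun, \emph{Learn-Then-Select}.

\end{thebibliography}

\end{document}
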